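\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\df}{{\rm df}}
\newcommand{\op}{{\rm op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{Double descent and low-rank approximation\\ with random projections of constant sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact formulas for double descent are known for dense random projections, whereas the projections used on large problems have only a few non-zero entries per row. We show that a constant number $s$ of non-zero entries is enough, for every covariance matrix, every target and every dimension. For $s\geqslant 4$, the regularization induced by a sparse projection is at most that of a dense one, once the degrees of freedom $\df_1$ are replaced by $\df_1+\df_2/(s-1)$. For least-squares with Gaussian covariates, this bounds the under-parameterized part of the curve. The over-parameterized part matches the dense formula to any given accuracy when $s$ is a large enough constant. We also show that two non-zero entries per row and $O(k/\epsilon)$ projections give a rank-$k$ approximation of any matrix within a factor $1+\epsilon$ of the best one, while one entry per row requires of order $k^2$ projections. In this regime the projection is not a subspace embedding, and the proofs rely instead on a non-backtracking expansion.
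\end{abstract}

\section{Introduction}

As a model grows, its test error often falls, rises to a peak where the data are first interpolated, and falls again~\cite{belkin,hastie}. Bach~\cite{bach} computed this whole curve, for a fixed prediction problem, when the model is least-squares on $m$ random projections $S^\top x$ of a covariate $x\in\rb^d$. The mechanism is that a random projection acts like a ridge penalty, whose size is set by the degrees of freedom of the covariance matrix. In that analysis, $S\in\rb^{d\times m}$ is dense with i.i.d.~entries, and other projection matrices are left as an open direction.

The main alternative in practice is a sparse matrix, which sends each of the $d$ features to only $s$ of the $m$ coordinates, with random signs~\cite{weinberger,kane,clarkson}. Values such as $s=4$ or $s=8$ are reported to work about as well as Gaussian matrices, whatever the size of the problem~\cite{martinsson,camano}. Two lines of work come close to explaining this.

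The first gives precise formulas. It covers dense matrices~\cite{derezinski20,lejeune}, also without reference to the dimension~\cite{cheng,defilippis}, matrices assumed to be asymptotically free from the data~\cite{patil}, and sparse or sampling matrices adapted to the data~\cite{derezinski23,niu}. It does not cover data-independent matrices with constant $s$ and arbitrary covariance. Sparsity is not harmless in general: zeros in a design matrix can create additional peaks~\cite{huang}.

The second gives worst-case guarantees, by showing that $S^\top$ nearly preserves, or at least does not shrink, all vectors of a given $k$-dimensional subspace. This holds with $s=1$ and $m=O(k^2)$~\cite{clarkson,osnap}, with constant $s$ and $m=k^{1+O(1/s)}$ up to logarithms~\cite{osnap,cohen}, and with $m=O(k)$ when $s$ is logarithmic or polylogarithmic in $k$~\cite{cddr,cdd,tropp,camano}. General universality principles~\cite{brailovskaya} lose logarithmic factors as well. With $s=O(1)$ and $m=O(k)$, the matrix is provably not a subspace embedding (see~\cite{lower} and Section~\ref{sec:examples}).

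In this paper we treat that last regime. We bound the quantity that governs prediction directly, without first obtaining good bounds on extreme singular values. To our knowledge, these are the first worst-case guarantees of this kind for a single projection with both constant sparsity and the optimal number of columns. Our results are the following.
\begin{itemize}
\item After describing the model in Section~\ref{sec:setup}, we state the random matrix results in Section~\ref{sec:rmt}. The main one, Prop.~\ref{prop:upper}, says that for $s\geqslant4$, sparsity costs at most a fraction $1/s$ of the projections, for any covariance matrix. Prop.~\ref{prop:two} covers $s=2$ up to constants, and Prop.~\ref{prop:equiv} gives two-sided equivalents.
\item In Section~\ref{sec:lowrank}, we deduce that randomized low-rank approximation works with two non-zero entries per row, which is the smallest possible number.
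\item In Section~\ref{sec:dd}, we extend the double descent formulas of~\cite{bach} to sparse projections, as an upper bound for $m<n$ and as a two-sided estimate for $m>n$, where $n$ is the number of observations.
\item In Section~\ref{sec:examples}, we show by examples why the statements take this form. In particular, the matching lower bound for $m<n$ is false.
\end{itemize}

\section{Linear regression with sparse random projections}
\label{sec:setup}

We observe $n$ i.i.d.~pairs $(x_i,y_i)$ with $y_i=x_i^\top\theta_\ast+\varepsilon_i$, collected in $X\in\rb^{n\times d}$ and $y\in\rb^n$. Given $S\in\rb^{d\times m}$, independent of the data, the estimator is $\hat\theta=S\hat\eta$, where $\hat\eta$ has the smallest norm among the minimizers of $|y-XS\eta|^2$. Here and below, $|\cdot|$ is the Euclidean or Frobenius norm. With $\Sigma=\E[x_ix_i^\top]$, the excess risk is $\mathcal{R}(\hat\theta)=(\hat\theta-\theta_\ast)^\top\Sigma(\hat\theta-\theta_\ast)$. We use two assumptions.
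\begin{itemize}
\item[\textbf{(A1)}] The $i$-th row of $S$ is $\frac{1}{\sqrt s}\sum_{a=1}^s\xi_{ia}^\top$. The vectors $\xi_{ia}\in\rb^m$ are independent, and each is a canonical basis vector multiplied by an independent uniform sign. Its position is uniform either in $\{1,\dots,m\}$ (for all $i,a$), or in the $a$-th of $s$ blocks of size $m/s$ (for all $i,a$).
\item[\textbf{(A2)}] The covariates are $\mathcal{N}(0,\Sigma)$, and the noise variables are independent of them and $\mathcal{N}(0,\sigma^2)$.
\end{itemize}

Assumption \textbf{(A1)} with $s=1$ is feature hashing, or CountSketch. The block version is the construction of~\cite{kane}, also known as OSNAP or SparseStack. Applying $S^\top$ to a vector costs $O(s)$ operations per non-zero entry of the vector.

Assumption \textbf{(A2)} is used only in Section~\ref{sec:dd}. The dimension $d$ is unrelated to $m$ and $n$. The matrix $\Sigma$ may be singular or arbitrarily ill-conditioned, and its eigenvectors may be aligned with the coordinate axes.

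\section{Random matrix theory tools}
\label{sec:rmt}

For $\lambda\geqslant0$, we define the positive semi-definite random matrix $M_\lambda\in\rb^{d\times d}$ by
\begin{equation}
\label{eq:M}
\theta^\top M_\lambda\theta=\min_{\eta\in\rb^m}\ (\theta-S\eta)^\top\Sigma(\theta-S\eta)+\lambda|\eta|^2 ,
\end{equation}
that is, $M_\lambda=\Sigma-\Sigma S(S^\top\Sigma S+\lambda I)^\dagger S^\top\Sigma$. It is non-decreasing in $\lambda$, and $\theta_\ast^\top M_0\theta_\ast$ is the approximation error of the projected model. The degrees of freedom are
$$
\df_1(\kappa)=\tr[\Sigma(\Sigma+\kappa I)^{-1}]\quad\mbox{ and }\quad \df_2(\kappa)=\tr[\Sigma^2(\Sigma+\kappa I)^{-2}]\leqslant\df_1(\kappa),
$$
and for $0<t<{\rm rank}(\Sigma)$ we define $\kappa_t$ by $\df_1(\kappa_t)=t$.

Throughout, $c\in(0,1)$ is a fixed margin. The letter $C$ denotes constants that depend only on $s$ and $c$, and $C_c$ denotes constants that depend only on $c$. No constant depends on $d$, $\Sigma$ or $\theta_\ast$.

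\subsection{Summary of existing results}

For a dense matrix $S$ with i.i.d.~entries of variance $1/m$, and under regularity conditions on $\Sigma$, one has~\cite{derezinski20,lejeune,bach}
\begin{equation}
\label{eq:dense}
M_\lambda\approx\kappa\Sigma(\Sigma+\kappa I)^{-1},\qquad\mbox{ where }\quad \lambda=\kappa\Big(1-\frac{\df_1(\kappa)}{m}\Big).
\end{equation}
The right-hand side is what \eq{M} gives with no projection and a penalty $\kappa$. The projection thus raises the penalty from $\lambda$ to $\kappa$, and in particular from $0$ to $\kappa_m$. This is the self-induced regularization.

\subsection{Self-induced regularization with constant sparsity}

Our main result is that \eq{dense} remains valid as an upper bound, after adding one term to the equation for $\kappa$. All three propositions of this section are proved in Appendix~\ref{app:rmt}.

\begin{proposition}
\label{prop:upper}
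Assume \textbf{(A1)} with $s\geqslant4$ and $m\geqslant C$. Let $\kappa>0$ satisfy $\df_1(\kappa)\leqslant m$ and $\df_2(\kappa)\leqslant(1-c)(1-\frac1s)m$. Then the event $\Omega_\kappa=\{\|M_\kappa\|_\op\leqslant8m^{4/3}\kappa\}$ has probability at least $1-Cm^{-1/3}$. Moreover, if
\begin{equation}
\label{eq:sparse}
0\leqslant\lambda\leqslant\kappa\Big(1-\frac{\df_1(\kappa)}{m}-\frac{\df_2(\kappa)}{(s-1)m}\Big),
\end{equation}
then
$$
\E\big[M_\lambda\one_{\Omega_\kappa}\big]\preccurlyeq(1+Cm^{-1/4})\,\kappa\Sigma(\Sigma+\kappa I)^{-1}.
$$
\end{proposition}

All the conditions hold for $\lambda=0$ as soon as $\df_1(\kappa)\leqslant m'$, where
$$
m'=(1-c)\Big(1-\frac1s\Big)m .
$$
A sparse projection with $m$ columns is therefore asymptotically at least as good as the dense formula with $m'$ columns, in every direction. If we only ask for the right order of magnitude, then two entries per row suffice.

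\begin{proposition}
\label{prop:two}
Assume \textbf{(A1)} with $s\geqslant2$ and $m\geqslant C$, where $C$ now depends only on $s$. If $\df_1(\kappa)\leqslant m/4$, then the event $\Omega'_\kappa=\{\|M_\kappa\|_\op\leqslant4m\kappa\}$ has probability at least $1-C\df_1(\kappa)/m$, and
$\E[M_\kappa\one_{\Omega'_\kappa}]\preccurlyeq C\kappa\Sigma(\Sigma+\kappa I)^{-1}$.
\end{proposition}

\paragraph{Where the extra term comes from.}
Let $K=\Sigma(\Sigma+\kappa I)^{-1}$. To make \eq{M} small, we first try $\eta=S^\top K\theta$. Then $S\eta$ is $K\theta$ plus a collision noise of variance about $|\eta|^2/m$ per coordinate. We accept the part of this noise obtained by applying $I-K$, and we cancel the part obtained by applying $K$ by sending it through $S^\top$ again. Noise that reached a feature through one of its $s$ entries is sent back only through the other $s-1$. This keeps successive steps nearly independent, and each step multiplies the squared norm by about
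\begin{equation}
\label{eq:rho}
\rho=\frac{s}{s-1}\cdot\frac{\df_2(\kappa)}{m}.
\end{equation}
Summing the geometric series gives \eq{sparse}.

Avoiding backtracking is a classical device for sparse random graphs~\cite{massoulie,bordenave}. Here an arbitrary dense matrix $K$ acts between two steps, so there is no tree on which to count paths, and we use an orthogonal decomposition in the variables $\xi_{ia}$ instead. An algebraic precursor of Prop.~\ref{prop:two} is that two generic entries per row are enough to preserve rank~\cite{cheung}.

\paragraph{Subspaces.}
Let $V\in\rb^{d\times k}$ have orthonormal columns, with $k\leqslant m'$. Take $\Sigma=tVV^\top$ and $\kappa=1$ in Prop.~\ref{prop:upper}, and let $t\to\infty$. On an event $\Omega$ of probability $1-Cm^{-1/3}$, the matrix $V^\top SS^\top V$ is invertible, and
$$
\E\big[(V^\top SS^\top V)^{-1}\one_\Omega\big]\preccurlyeq(1+Cm^{-1/4})\Big(1-\frac{s}{s-1}\cdot\frac km\Big)^{-1}I .
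$$
This is the mean of an inverse Wishart matrix, up to the factor $s/(s-1)$.

\subsection{Two-sided equivalents}

When $\lambda$ is comparable to $\kappa$, the dense formula itself holds up to $O(s^{-1/2})$. We write $\widehat\df(\lambda)=\tr[S^\top\Sigma S(S^\top\Sigma S+\lambda I)^{-1}]$.

\begin{proposition}
\label{prop:equiv}
Assume \textbf{(A1)} with $s\geqslant4/c$ and $m\geqslant C$. Let $\df_1(\kappa)\leqslant(1-c)m$ and $\lambda=\kappa(1-\df_1(\kappa)/m)$. Then $\P(\Omega_\kappa)\geqslant1-Cm^{-1/3}$ and, for all $\theta\in\rb^d$,
\begin{align*}
\E\Big[\big|\theta^\top M_\lambda\theta-\kappa\theta^\top\Sigma(\Sigma+\kappa I)^{-1}\theta\big|\one_{\Omega_\kappa}\Big]&\leqslant\frac{C_c}{\sqrt s}\,\kappa\theta^\top\Sigma(\Sigma+\kappa I)^{-1}\theta,\\
\E\Big[\big|\widehat\df(\lambda)-\df_1(\kappa)\big|\one_{\Omega_\kappa}\Big]&\leqslant\frac{C_c}{\sqrt s}\,m .
\end{align*}
\end{proposition}

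\section{Analysis of low-rank approximation}
\label{sec:lowrank}

Let $A$ be any matrix with $d$ columns and $A_k$ a best approximation of rank $k\geqslant1$. The randomized singular value decomposition computes $AS$ and returns the best approximation $\hat A$ of $A$ that has rank at most $k$ and columns in the range of $AS$. For Gaussian $S$, the classical bound on the expected squared error is $(1+\frac{k}{m-k-1})|A-A_k|^2$; see~\cite{halko}.

\begin{proposition}
\label{prop:lowrank}
Assume \textbf{(A1)}.
\begin{itemize}
\item[(a)] If $s\geqslant4$, $m\geqslant C$ and $k<m'$, there is an event $\Omega$ of probability at least $1-Cm^{-1/3}$ with
$$
\E\big[|A-\hat A|^2\one_\Omega\big]\leqslant\Big(1+(1+Cm^{-1/4})\frac{k}{m'-k}\Big)|A-A_k|^2 .
$$
\item[(b)] If $s=2$, there is an absolute constant $C$ such that, for $m\geqslant Ck$, with probability at least $0.9$,
$$|A-\hat A|^2\leqslant(1+Ck/m)\,|A-A_k|^2.$$
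\item[(c)] If $s=1$, then any finite approximation factor that holds with probability $0.9$ for all $A$ requires $m\geqslant k(k-1)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Sigma=A^\top A$, with leading eigenvectors $v_1,\dots,v_k$. Let $\tau=|A-A_k|^2$, and let $P$ be the orthogonal projection on the range of $AS$. By \eq{M}, $\theta^\top M_0\theta=|(I-P)A\theta|^2$. The rows of $A-A_k$ are orthogonal to those of $(I-P)A_k$, so
$$
|A-\hat A|^2\leqslant|A-PA_k|^2=\tau+\sum_{j=1}^kv_j^\top M_0v_j .
$$
We also have $\df_1(\kappa)\leqslant k+\tau/\kappa$ and $\kappa\Sigma(\Sigma+\kappa I)^{-1}\preccurlyeq\kappa I$.

Suppose that $\tau>0$. For (a), apply Prop.~\ref{prop:upper} with $\lambda=0$ and $\kappa=\tau/(m'-k)$. For (b), fix $c_0\leqslant1/4$ so small that $\df_1(\kappa)\leqslant c_0m$ gives $\P(\Omega'_\kappa)\geqslant0.95$ in Prop.~\ref{prop:two}. Take $m\geqslant2k/c_0$ and $\kappa=2\tau/(c_0m)$, and use $M_0\preccurlyeq M_\kappa$ and Markov's inequality. If $\tau=0$, let $\kappa\to0$ in the same bounds. Since $S$ takes finitely many values, the events are constant along a subsequence.

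For (c), let $A$ be the projection on the first $k$ coordinates, so that $\tau=0$. If two of the first $k$ rows of $S$ use the same column, then $AS$ has rank less than $k$ and $\hat A\neq A$. This is avoided with probability at most $e^{-k(k-1)/(2m)}$.
\end{proof}

Sketches with $O(k/\epsilon)$ columns can also be obtained by composing a wider sparse matrix with a second, denser one~\cite{clarkson}. Prop.~\ref{prop:lowrank} shows that the second stage is not needed for this problem.

\section{Double descent}
\label{sec:dd}

We now return to regression. We define
$$
F(\kappa)=\kappa\theta_\ast^\top\Sigma(\Sigma+\kappa I)^{-1}\theta_\ast\quad\mbox{ and }\quad B(\kappa)=\kappa^2\theta_\ast^\top\Sigma(\Sigma+\kappa I)^{-2}\theta_\ast .
$$
The curve obtained in~\cite{bach} for dense projections is $\frac{\sigma^2m}{n-m}+\frac{n}{n-m}F(\kappa_m)$ for $m<n$, and for $m>n$ it is
\begin{equation}
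\label{eq:over}
\mathcal{R}_{\rm dense}=\frac{\sigma^2\df_2(\kappa_n)/n+B(\kappa_n)}{1-\df_2(\kappa_n)/n}+\frac{n}{m-n}\big(\sigma^2+F(\kappa_n)\big).
\end{equation}

\begin{proposition}
\label{prop:dd}
Assume \textbf{(A1)} and \textbf{(A2)}.
\begin{itemize}
\item[(a)] Let $s\geqslant4$ and $C\leqslant m\leqslant n-2$. Let $\kappa$ satisfy the conditions of Prop.~\ref{prop:upper} with $\lambda=0$, for example $\df_1(\kappa)\leqslant m'$. Then $\P(\Omega_\kappa)\geqslant1-Cm^{-1/3}$ and
$$
\E\big[\mathcal{R}(\hat\theta)\one_{\Omega_\kappa}\big]\leqslant\frac{\sigma^2m}{n-m-1}+(1+Cm^{-1/4})\frac{n-1}{n-m-1}F(\kappa).
$$
\item[(b)] Let $1+c\leqslant m/n\leqslant1/c$, ${\rm rank}(\Sigma)>n$ and $\df_2(\kappa_n)\leqslant(1-c)n$. Let $\delta\in(0,1)$ and $s\geqslant C_c\delta^{-6}$. If $n$ exceeds a constant depending only on $(s,c,\delta)$, then with probability at least $1-\delta$,
$$
\big|\mathcal{R}(\hat\theta)-\mathcal{R}_{\rm dense}\big|\leqslant\delta\,(\sigma^2+\mathcal{R}_{\rm dense}).
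$$
\end{itemize}
\end{proposition}

\begin{proof}
In both regimes we first condition on $S$, and then use Section~\ref{sec:rmt}.

\medskip\noindent\emph{Under-parameterized regime.}
Given $S$, the response is a linear function of $S^\top x$ plus independent Gaussian noise of variance $\sigma^2+a$, where $a=\theta_\ast^\top M_0\theta_\ast$. If $S^\top\Sigma S$ has rank $k\leqslant m$, the mean of the inverse Wishart distribution gives
$\E[\mathcal{R}(\hat\theta)\,|\,S]=a+(\sigma^2+a)\frac{k}{n-k-1}$.
This is increasing in $k$, and (a) follows from Prop.~\ref{prop:upper}.

\medskip\noindent\emph{Over-parameterized regime: conditioning on $S$.}
Let $T=\Sigma^{1/2}SS^\top\Sigma^{1/2}$ and $f=\Sigma^{1/2}\theta_\ast$. As functions of $t=\log\lambda$, define
$$
D(t)=\widehat\df(\lambda)=\tr[T(T+\lambda I)^{-1}],\qquad\Phi(t)=\theta_\ast^\top M_\lambda\theta_\ast=\lambda f^\top(T+\lambda I)^{-1}f .
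$$
We treat the noise as one more Gaussian coordinate, on which $T$ vanishes and $f$ equals $\sigma$. Suppose that $D(t_S)=n$ and that $-D'(t_S)/n$ is bounded away from zero. Then Lemma~\ref{lem:gauss} in Appendix~\ref{app:gauss} gives, in probability and uniformly over such $S$,
\begin{equation}
\label{eq:cond}
\sigma^2+\mathcal{R}(\hat\theta)=(1+o(1))\,\frac{\sigma^2+\Phi(t_S)-\Phi'(t_S)}{-D'(t_S)/n}.
\end{equation}

\medskip\noindent\emph{Over-parameterized regime: replacing $S$.}
Let $\kappa$ and $\lambda$ be related as in \eq{dense}, and set $\bar D(t)=\df_1(\kappa)$ and $\bar\Phi(t)=F(\kappa)$. Let $t_0$ correspond to $\kappa=\kappa_n$. For $t\geqslant t_0$ we have $\df_1(\kappa)\leqslant m/(1+c)$, and
$$
\zeta:=\frac{d\log\kappa}{dt}=\frac{m-\df_1(\kappa)}{m-\df_2(\kappa)}\in\Big[\frac{c}{1+c},1\Big],\qquad\Big|\frac{d\zeta}{dt}\Big|\leqslant C_c .
$$
The functions $D$ and $\Phi$ are non-negative combinations of constants and logistic functions of $t$. Their first two derivatives are therefore bounded in absolute value by the functions themselves. The same holds for $\bar D$ and $\bar\Phi$ as functions of $\log\kappa$, and hence as functions of $t\geqslant t_0$ up to a factor $C_c$.

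Take a small $h>0$ and apply Prop.~\ref{prop:equiv} at $t_0$ and $t_0+h$. With probability at least $1-C_ch^{-2}s^{-1/2}-Cm^{-1/3}$, we have $|D-\bar D|\leqslant h^2n$ and $|\Phi-\bar\Phi|\leqslant h^2F(\kappa_n)$ at both points. Taylor's formula then gives $|D'-\bar D'|\leqslant C_chn$ and $|\Phi'-\bar\Phi'|\leqslant C_chF(\kappa_n)$ at $t_0$. At this point,
$$
\bar D=n,\qquad-\bar D'=\zeta\,(n-\df_2(\kappa_n))\geqslant c^2n/2,\qquad\bar\Phi-\bar\Phi'=\zeta B(\kappa_n)+(1-\zeta)F(\kappa_n).
$$
So, for $h$ small enough, $t_S$ exists and $|t_S-t_0|\leqslant C_ch^2$. The fraction in \eq{cond} is then within $C_ch(\sigma^2+F(\kappa_n))$ of
$$
\frac{\sigma^2+\zeta B(\kappa_n)+(1-\zeta)F(\kappa_n)}{\zeta\,(1-\df_2(\kappa_n)/n)}=\sigma^2+\mathcal{R}_{\rm dense},
$$
where we used $(1-\zeta)/\zeta=(n-\df_2(\kappa_n))/(m-n)$. By \eq{over}, $\mathcal{R}_{\rm dense}\geqslant c(\sigma^2+F(\kappa_n))$. Choosing $h$ to be a small multiple of $\delta$ proves (b).
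\end{proof}

We add three comments.
\begin{itemize}
\item For $m<n$, the variance term is never larger than for Gaussian projections, and sparsity enters the bound only through $\kappa$. Suppose that the eigenvalues of $\Sigma$ are $j^{-\alpha}$ with $\alpha>1$, and that $d/m\to\infty$. Then $\df_1(\kappa)$ is asymptotically proportional to $\kappa^{-1/\alpha}$, and $\df_2/\df_1\to1-1/\alpha$. Since $F(\kappa)/\kappa$ is non-increasing, the bound exceeds the dense curve by a factor of at most $(1+\frac{1-1/\alpha}{s-1})^\alpha+o(1)$. For $\alpha=2$ and $s=8$ this is less than $1.15$, for all targets and all eigenvectors.
\item For $m>n$, the only condition on the spectrum is $\df_2(\kappa_n)\leqslant(1-c)n$. It says that the variance term at the end of the curve is $O(\sigma^2)$. There is no condition on $\theta_\ast$.
\item The required sparsity depends on the accuracy and on the margin $c$. It does not grow with $n$, $m$ or $d$.
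\end{itemize}

\section{Examples}
\label{sec:examples}

In these examples $s$ is fixed and $m\to\infty$. They use only standard facts on throwing balls into bins.

\paragraph{The projection is not a subspace embedding.}
Let $V$ consist of the first $k$ basis vectors, with $k$ proportional to $m$. With high probability, some column of $S$ has of order $\log k/\log\log k$ non-zero entries in the first $k$ rows. Thus $\|V^\top S\|_\op\to\infty$.

\paragraph{An exceptional event is needed.}
Let $\Sigma=VV^\top$ with $2\leqslant k\leqslant m'$. Then $\kappa$ may be taken arbitrarily small in Prop.~\ref{prop:upper}. However, the first two rows of $S$ coincide with positive probability, so $\E[M_0]\neq0$.

\paragraph{A fraction of the projections must be lost.}
The first $k$ rows of $S$ occupy about $(1-e^{-sk/m})m$ columns. If $k/m$ is a constant close enough to $1$, this is less than $k$, so that $M_0\neq0$ for $\Sigma=VV^\top$. A Gaussian projection has $M_0=0$.

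\paragraph{There is no matching lower bound for $m<n$.}
Let $\Sigma$ be block-diagonal with blocks $I_{2m}$ and $vv^\top$, where $v$ is a unit vector with $d-2m$ equal entries, and let $\theta_\ast=(0,v)$. The dense formula gives $F(\kappa_m)\to1/2$. With high probability, some column of $S$ vanishes on the first $2m$ rows, and if $d$ is large enough it is not orthogonal to $\theta_\ast$. Then $\theta_\ast^\top M_0\theta_\ast=0$, so the sparse projection does strictly better.

\section{Conclusion}

We have shown that the description of random projections through degrees of freedom extends to matrices with a constant number of non-zero entries per row, with no assumption on the eigenvectors or the conditioning of the covariance matrix. Several questions remain. We do not claim that the dependence on $s$ in Props.~\ref{prop:upper}, \ref{prop:equiv} and~\ref{prop:dd} is optimal, and we have not identified the exact curve for a fixed small $s$. Prop.~\ref{prop:dd} assumes Gaussian covariates, which is more restrictive than~\cite{bach}. Finally, sketching the observations instead of the features involves the square of $(V^\top SS^\top V)^{-1}$, which our variational argument does not control.

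\appendix

\section{Random matrix theory results}
\label{app:rmt}

Dividing $\Sigma$ and $\lambda$ by $\kappa$, we may assume that $\kappa=1$. We write $K=\Sigma(\Sigma+I)^{-1}$, so that
$$
0\preccurlyeq K\preccurlyeq I,\quad\tr K=\df_1,\quad\tr K^2=\df_2,\quad\Sigma(I-K)=K,\quad(I-K)\Sigma(I-K)=K-K^2 .
$$
We set $\nu=s/m$. The vectors $\xi_{ia}$ have norm one and mean zero, and their covariance matrices $\Gamma_a$ satisfy $\sum_a\Gamma_a=\nu I$. In particular $\Gamma_a\preccurlyeq\nu I$. In Appendices~\ref{app:orth} and~\ref{app:nb} we assume only that $s\geqslant2$, $m\geqslant C$, $\df_1\leqslant m$ and $\rho\leqslant1-c$, where $\rho=\nu\,\df_2/(s-1)$ as in \eq{rho}. We set $L=\lceil\log^2m\rceil$. For a random scalar, vector or matrix $f$, we write $\|f\|=(\E|f|^2)^{1/2}$. In this appendix, $y$ denotes a vector of $\rb^m$ and not the responses.

\subsection{Orthogonal decomposition}
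\label{app:orth}

We write $\alpha=(i,a)$ for an index and call $i$ its row. Let $\E_\alpha$ be the expectation over $\xi_\alpha$ alone, $\Delta_\alpha={\rm Id}-\E_\alpha$, and $\E_i=\prod_a\E_{ia}$. These are commuting orthogonal projections. Any function of the $\xi_\alpha$ has the orthogonal (Efron--Stein) decomposition~\cite[Section 8.3]{odonnell}
$$
f=\sum_Jf_J,\qquad f_J=\prod_{\alpha\in J}\Delta_\alpha\prod_{\alpha\notin J}\E_\alpha f,
$$
where $f_J$ depends only on the variables in $J$. The sets $J$ with $f_J\neq0$ are the \emph{supports} of $f$. We say that $f$ has \emph{degree at most $p$} if all its supports have size at most $p$, and that it is \emph{homogeneous} if they all have the same size. A set of indices is \emph{$k$-thin} if it has at most $k$ indices in each row, and $f$ is $k$-thin if all its supports are.

For functions $f$ and $f_\alpha$ of degree at most $p$, we have
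\begin{align}
\label{eq:F1}&\textstyle\sum_\alpha\|\Delta_\alpha f\|^2\leqslant p\|f\|^2,\\
\label{eq:F2}&\textstyle\big\|\sum_\alpha f_\alpha\big\|^2\leqslant p\sum_\alpha\|f_\alpha\|^2\quad\mbox{ if }\E_\alpha f_\alpha=0\mbox{ for all }\alpha,\\
\label{eq:F3}&\|\E_\alpha[f\xi_\alpha^\top]\|^2\leqslant\nu\|\Delta_\alpha f\|^2 .
\end{align}
Indeed, the left side of \eq{F1} is $\sum_J|J|\|f_J\|^2$. In \eq{F2}, only the terms with $\alpha\in J$ contribute to the component $J$, and we apply Cauchy--Schwarz to them. \eq{F3} follows for each coordinate of $f$ from $\E\xi_\alpha=0$ and $\Gamma_a\preccurlyeq\nu I$. We also use that $\|({\rm Id}-\prod_{\alpha\in J}\E_\alpha)f\|^2\leqslant\sum_{\alpha\in J}\|\Delta_\alpha f\|^2$.

For a random vector $y\in\rb^m$, we define the collision noise $u^a(y)\in\rb^d$ through entry $a$, and its total, by
$$
u^a(y)_i=\xi_{ia}^\top\E_iy,\qquad U(y)=\sum_{a=1}^su^a(y).
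$$
Both are linear in $y$ and have mean zero.

\begin{lemma}
\label{lem:noise}
Let $y$ have degree at most $p$. For deterministic positive semi-definite $N\in\rb^{d\times d}$ and $W\in\rb^{s\times s}$,
$$
\E\sum_{a,b}W_{ab}\,u^a(y)^\top Nu^b(y)\leqslant\nu\Big(\max_aW_{aa}\cdot\tr N+p\|N\|_\op\|W\|_\op\Big)\|y\|^2 .
$$
\end{lemma}

\begin{proof}
Write $u_\alpha=u^a(y)_i$. By Jensen's inequality, $\E u_\alpha^2\leqslant\E[y^\top\Gamma_ay]$. Also, $\E[u_\alpha u_\beta]=0$ for distinct indices in the same row. These terms give the first part of the bound.

Now let $\alpha=(i,a)$ and $\beta=(j,b)$ with $i\neq j$, and set $Y_\alpha=\E_i[y\xi_\alpha^\top]$. We have $u_\alpha u_\beta=\tr[(\E_iy)\xi_\beta^\top\cdot(\E_jy)\xi_\alpha^\top]$. Given the other rows, the first factor depends only on row $j$ and the second only on row $i$. Likewise, $Y_\beta$ depends only on row $i$ and $Y_\alpha$ only on row $j$. Hence
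$$
\E[u_\alpha u_\beta]=\E\tr[(\E_iY_\beta)(\E_jY_\alpha)]=\E\tr[Y_\beta Y_\alpha].
$$
The off-diagonal part $N^\circ$ of $N$ is a difference of two matrices lying between $0$ and $\|N\|_\op I$, so $\|N^\circ\|_\op\leqslant\|N\|_\op$. Therefore
$$
\sum_{\alpha,\beta}(N^\circ\otimes W)_{\alpha\beta}\,\E\tr[Y_\beta Y_\alpha]\leqslant\|N\|_\op\|W\|_\op\sum_\alpha\|Y_\alpha\|^2 .
$$
The last sum is at most $\nu p\|y\|^2$, by \eq{F3} and \eq{F1}.
\end{proof}

An array $g=(g_\alpha)$ of real random variables is \emph{free} if each $g_\alpha$ does not depend on $\xi_\alpha$. It is \emph{thin} if moreover $J\cup\{\alpha\}$ is $2$-thin for every support $J$ of every $g_\alpha$. Deterministic arrays are thin. We define $y(g)\in\rb^m$ and $v(g)\in\rb^d$ by
$$
y(g)=\sum_\alpha\xi_\alpha g_\alpha,\qquad v(g)_i=\sum_ag_{ia}.
$$

\begin{lemma}
\label{lem:free}
Let $g$ be free and of degree at most $p$, and let $y=y(g)$. Then $\|y\|^2\leqslant(1+p\nu)\|g\|^2$ and
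$$
\sqrt s\,Sy=v(g)+U(y)+\ell,\qquad\|\ell\|\leqslant C(p+1)m^{-1/2}\|g\|,
$$
where $\ell$ has degree at most $p+2$. If $g$ is thin, then $y$ is $2$-thin and $\ell$ is $3$-thin.
\end{lemma}

\begin{proof}
The diagonal terms of $\|y\|^2$ sum to $\|g\|^2$. For $\alpha\neq\beta$, freeness and \eq{F3} give
$$
\E[\xi_\alpha^\top\xi_\beta\,g_\alpha g_\beta]=\E\big[\E_\alpha[\xi_\alpha g_\beta]^\top\E_\beta[\xi_\beta g_\alpha]\big]\leqslant\nu\|\Delta_\alpha g_\beta\|\|\Delta_\beta g_\alpha\| .
$$
By \eq{F1}, these terms sum to at most $p\nu\|g\|^2$.

Since $|\xi_\alpha|=1$ and $\E_\alpha[\xi_\alpha g_\alpha]=0$, we have for $\alpha=(i,a)$
$$
\xi_\alpha^\top y=g_\alpha+u^a(y)_i+\ell'_\alpha+\ell''_\alpha,\qquad
\ell'_\alpha=\xi_\alpha^\top(\E_\alpha-\E_i)y,\qquad
\ell''_\alpha=\sum_{\beta\neq\alpha}\xi_\alpha^\top\xi_\beta\,\Delta_\alpha g_\beta .
$$
Summing over $a$ gives the identity, with $\ell_i=\sum_a(\ell'_{ia}+\ell''_{ia})$.

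We have $\|\ell'_\alpha\|^2\leqslant\nu\sum_b\|\Delta_{ib}y\|^2$, and $\|y\|^2\leqslant(p+1)\|g\|^2$ by \eq{F2}. Thus $\sum_\alpha\|\ell'_\alpha\|^2\leqslant s\nu(p+1)^2\|g\|^2$. In $\ell''_\alpha$, the term $\beta$ is annihilated by $\E_\beta$ and has squared norm at most $\nu\|\Delta_\alpha g_\beta\|^2$. Its supports are contained in sets $J\cup\{\beta\}$, where $J\ni\alpha$ is a support of $g_\beta$. So \eq{F2} and \eq{F1} give $\sum_\alpha\|\ell''_\alpha\|^2\leqslant\nu p(p+1)\|g\|^2$.

If $g$ is thin, this description of the supports shows that $\ell''_\alpha$ is $2$-thin, and so is $y$. A support of $\ell'_\alpha$ is a support of $y$ with one more index.
\end{proof}

\subsection{The non-backtracking expansion}
\label{app:nb}

\paragraph{One step.}
Given a random $y\in\rb^m$, we define
$$
h^a=Ku^a(y),\qquad\hat h^a_i=\prod_{b\neq a}\E_{ib}\,h^a_i,\qquad\varphi^a=h^a-\hat h^a,\qquad
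g^+_{ia}=-\frac{1}{s-1}\sum_{b\neq a}\hat h^b_i,
$$
and $y^+=y(g^+)$. The array $g^+$ is free by construction. With $\varphi=\sum_a\varphi^a$, we have
\begin{equation}
\label{eq:step}
v(g^+)=-KU(y)+\varphi .
\end{equation}

\begin{lemma}
\label{lem:step}
Let $y$ have degree at most $p\leqslant6L$. Then $g^+$ and $\varphi$ have degree at most $p+1$, and
$$
\|\varphi^a\|\leqslant C(p+1)m^{-1/2}\|y\|,\qquad\max\{\|g^+\|,\|y^+\|\}\leqslant(\sqrt\rho+CLm^{-1/2})\|y\| .
$$
If $y$ is homogeneous of degree $p$, then $y^+$ is homogeneous of degree $p+2$. If $y$ is $2$-thin, then $g^+$ is thin and $\varphi$ is $2$-thin.
\end{lemma}

\begin{proof}
For $b\neq a$, the projection $\Delta_{ib}$ commutes with $u^a$, so $\Delta_{ib}h^a_i=(Ku^a(\Delta_{ib}y))_i$. We apply Lemma~\ref{lem:noise} with $N=Ke_ie_i^\top K$ and $W=e_ae_a^\top$, where $e_i$ and $e_a$ are basis vectors, and get
\begin{equation}
\label{eq:phi}
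\|\varphi^a_i\|^2\leqslant\sum_{b\neq a}\|\Delta_{ib}h^a_i\|^2\leqslant\nu(p+1)(K^2)_{ii}\sum_b\|\Delta_{ib}y\|^2 .
\end{equation}
Summing over $i$ with \eq{F1} gives the first bound.

Consider the array defined like $g^+$, but with $h^b$ in place of $\hat h^b$. Its squared norm is the left side of Lemma~\ref{lem:noise} for $N=K^2$ and $W=(\one\one^\top-I)^2/(s-1)^2$. This $W$ has diagonal entries $1/(s-1)$ and operator norm one, so the squared norm is at most $(\rho+p\nu)\|y\|^2$. Adding the contribution of the $\varphi^b$ bounds $\|g^+\|$, and Lemma~\ref{lem:free} then bounds $\|y^+\|$.

A support of $u^a(y)_j$ has the form $J\cup\{(j,a)\}$, where $J$ is a support of $y$ with no index in row $j$. The supports of $h^a$, $\hat h^a$ and $\varphi^a$ are among these sets. A support of $y^+$ is a support of some $g_\alpha^+$ together with the new index $\alpha$. Finally, a support of $\hat h^b_i$ has at most one index in row $i$. The claims on degrees and thinness follow.
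\end{proof}

\paragraph{Iteration.}
We start in one of two ways.
\begin{itemize}
\item[(i)] From a free array $g_0$ of degree at most $p_0\leqslant3L$. We set $y_0=y(g_0)$, $v=v(g_0)$ and $N_0=\|g_0\|$.
\item[(ii)] From a deterministic $y_0\in\rb^m$. We set $v=0$, $p_0=0$ and $N_0=|y_0|$.
\end{itemize}
Let $g_{t+1}$ and $y_{t+1}$ be the array $g^+$ and the vector $y^+$ obtained from $y_t$. For $t\leqslant L$, the degree of $y_t$ is at most $p_0+2t+1\leqslant6L$. We define
$$
\eta_t=\sqrt s\,y_t,\qquad\eta=\sum_{t<L}\eta_t,\qquad U=\sum_{t<L}U(y_t).
$$
These objects depend linearly on the starting point. By Lemma~\ref{lem:step}, for $m\geqslant C$,
\begin{equation}
\label{eq:decay}
\|\eta_t\|\leqslant(\sqrt\rho+CLm^{-1/2})^t\|\eta_0\|\leqslant(1-c/3)^t\|\eta_0\| .
\end{equation}
Lemma~\ref{lem:noise} with $W=\one\one^\top$ gives, for any $N\succcurlyeq0$,
\begin{equation}
\label{eq:U}
\E[U^\top NU]\leqslant\frac{\tr N+6Ls\|N\|_\op}{m}\,\|\eta\|^2 .
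\end{equation}

\begin{lemma}
\label{lem:iter}
We have $\|\eta\|+\|K^{1/2}U\|\leqslant CN_0$, and
$$
S\eta=v+(I-K)U-r,\qquad\mbox{ with }\quad\|r\|\leqslant C(p_0+1)m^{-1/2}N_0 .
$$
If the starting point is deterministic, then $r$ is $3$-thin and of degree at most $3L$, and
\begin{equation}
\label{eq:eta}
\|\eta\|^2\leqslant(1+Cm^{-1/4})\frac{\|\eta_0\|^2}{1-\rho}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eq{decay} and \eq{U}. Put $v_0=v$, and $v_t=v(g_t)$ for $t\geqslant1$. Lemma~\ref{lem:free} and \eq{step} give
$$
S\eta_t=v_t+U(y_t)+\ell_t,\qquad v_{t+1}=-KU(y_t)+\varphi_t .
$$
In case (ii), the first identity holds at $t=0$ with $\ell_0=0$. Summing over $t<L$ gives the claimed identity with $r=v_L-\sum_{t<L}(\ell_t+\varphi_t)$. By Lemmas~\ref{lem:free} and~\ref{lem:step},
$$
\|r\|\leqslant C(1-c/3)^LN_0+Cm^{-1/2}\sum_{t\geqslant0}(p_0+2t+2)(1-c/3)^tN_0\leqslant C(p_0+1)m^{-1/2}N_0 .
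$$
For a deterministic start, the same lemmas show by induction that each $g_t$ is thin and each $y_t$ is $2$-thin. Hence $r$ is $3$-thin, and its degree is at most $2L$. The $y_t$ are homogeneous of distinct degrees, so they are orthogonal, and \eq{eta} follows from \eq{decay}.
\end{proof}

\subsection{Upper bounds}
\label{app:upper}

Let $M=M_1$, and write $|\theta|_M=(\theta^\top M\theta)^{1/2}$, which is a seminorm. For $\theta\in\rb^d$, we start the iteration from the deterministic array $g_{0,ia}=(K\theta)_i/s$. Then $v=K\theta$, $\eta_0=S^\top K\theta$ and $\|\eta_0\|=|K\theta|$. Lemma~\ref{lem:iter} gives
\begin{equation}
\label{eq:dec}
\theta=S\eta+(I-K)(\theta-U)+r,\qquad\|r\|^2\leqslant Cm^{-1}\theta^\top K\theta .
\end{equation}
We use $\eta$ as a candidate in \eq{M} for the vector $\theta-r$. For $\lambda\leqslant1$ this yields
\begin{equation}
\label{eq:tri}
(\theta^\top M_\lambda\theta)^{1/2}\leqslant Q_\lambda(\theta)^{1/2}+|r|_M,\qquad
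Q_\lambda(\theta)=(\theta-U)^\top(K-K^2)(\theta-U)+\lambda|\eta|^2 .
\end{equation}
Here $Q_\lambda$ is a random positive semi-definite quadratic form in $\theta$. Since $\E U=0$, \eq{U} and \eq{eta} give
\begin{equation}
\label{eq:Q}
\E Q_\lambda(\theta)\leqslant\theta^\top(K-K^2)\theta+\Big(\frac{\lambda+(\df_1-\df_2)/m}{1-\rho}+Cm^{-1/4}\Big)\theta^\top K^2\theta .
\end{equation}
It remains to bound $|r|_M$. This is delicate because $\|\Sigma\|_\op$ may be arbitrarily large, so that we have no a priori bound on $M$.

\paragraph{Proof of Prop.~\ref{prop:two}.}
Here $\rho\leqslant1/2$. Let $H$ be the random matrix of the linear map $\theta\mapsto r$. Summing \eq{dec} and \eq{Q} over an orthonormal basis gives $\E|H|^2\leqslant C\df_1/m$ and $\E\tr Q_1\leqslant C\df_1$. So, with probability at least $1-C\df_1/m$, we have $|H|\leqslant1/2$ and $\tr Q_1\leqslant m$. Taking the supremum over unit vectors in \eq{tri} then gives
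$$
\|M\|_\op^{1/2}\leqslant m^{1/2}+\tfrac12\|M\|_\op^{1/2},
$$
that is, $\|M\|_\op\leqslant4m$. Whenever this bound holds, $|r|_M^2\leqslant4m|r|^2$. Now \eq{dec}, \eq{tri} and \eq{Q} give $\E[|\theta|_M^2\one_{\Omega'_1}]\leqslant C\theta^\top K\theta$. \qed

\paragraph{Proof of Prop.~\ref{prop:upper}.}
We run the iteration a second time, on the remainder. Let $r\in\rb^d$ be any $3$-thin random vector of degree at most $3L$. Because $s\geqslant4$, no support contains a full row, so $\Delta_{i1}\cdots\Delta_{is}r_i=0$. The array
$$
g_{0,ia}=\E_{ia}\Delta_{i1}\cdots\Delta_{i,a-1}\,r_i
$$
is therefore free, with $v(g_0)=r$ and $\|g_0\|=\|r\|$. By Lemma~\ref{lem:iter}, we can write $r=S\eta'-(I-K)U'+r'$, linearly in $r$. With $Q'=U'^\top KU'+|\eta'|^2$, we obtain
\begin{equation}
\label{eq:second}
|r|_M\leqslant Q'^{1/2}+\|M\|_\op^{1/2}|r'|,\qquad\E Q'\leqslant C\|r\|^2,\qquad\|r'\|^2\leqslant CL^2m^{-1}\|r\|^2 .
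\end{equation}

We first apply this to the remainder in \eq{dec}. Then $Q'$ is a quadratic form in $\theta$, and $r'=H'\theta$ for a random matrix $H'$. Since $\df_1\leqslant m$, we have $\E\tr(Q_1+Q')\leqslant Cm$ and $\E|H'|^2\leqslant CL^2/m$. With probability at least $1-Cm^{-1/3}$, we thus have $\tr(Q_1+Q')\leqslant m^{4/3}$ and $|H'|\leqslant1/2$. In that case \eq{tri} and \eq{second} give
$$
\|M\|_\op^{1/2}\leqslant\sqrt2\,m^{2/3}+\tfrac12\|M\|_\op^{1/2},
$$
so $\Omega_1$ holds. This proves the bound on its probability.

Next, for any $3$-thin $r$ of degree at most $3L$, \eq{second} gives
\begin{equation}
\label{eq:rem}
\E\big[|r|_M^2\one_{\Omega_1}\big]\leqslant C(1+L^2m^{1/3})\|r\|^2\leqslant Cm^{1/2}\|r\|^2 .
\end{equation}
For the remainder in \eq{dec}, this is at most $Cm^{-1/2}\theta^\top K\theta$. Finally, the upper bound in \eq{sparse} says exactly that $\lambda+(\df_1-\df_2)/m\leqslant1-\rho$. So \eq{Q} gives $\E Q_\lambda(\theta)\leqslant(1+Cm^{-1/4})\theta^\top K\theta$. We conclude by \eq{tri} and the triangle inequality in $L^2$. \qed

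\subsection{Two-sided equivalents}

We now prove Prop.~\ref{prop:equiv}, where $\lambda=1-\df_1/m\geqslant c$. Since $s\geqslant4/c$, we have $\rho\leqslant1-c/2$. Everything above thus applies with $c/2$ in place of $c$, including the bound on $\P(\Omega_1)$. We show that the expansion nearly satisfies the optimality condition of \eq{M}.

\paragraph{First step: the backtracking term.}
We claim that if $y$ has degree at most $p\leqslant6L$, then
\begin{equation}
\label{eq:back}
\Big\|S^\top KU(y)+\Big(1-\frac1s\Big)\sqrt s\,y^+-\frac{\df_1}{m}\sqrt s\,y\Big\|\leqslant3\sqrt{p+2}\,\|y\| .
\end{equation}
Let $K^\circ$ be the off-diagonal part of $K$. In $\sqrt sS^\top KU(y)=\sum_{i,a,b}\xi_{ia}h^b_i$, we separate the terms $b\neq a$ from the terms $b=a$, and get
\begin{align*}
\sqrt sS^\top KU(y)={}&-(s-1)y^++\nu\sum_iK_{ii}\E_iy+\sum_{i,a}K_{ii}(\xi_{ia}\xi_{ia}^\top-\Gamma_a)\E_iy\\
&+\sum_{i,a}\xi_{ia}(K^\circ u^a(y))_i+\sum_{i,a}\xi_{ia}\sum_{b\neq a}\varphi^b_i .
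\end{align*}
The second term is within $\nu p\|y\|$ of $\nu\,\df_1y$, because a support meets at most $p$ rows. By \eq{F2}, the third term has squared norm at most $(p+1)\nu\sum_iK_{ii}^2\|y\|^2\leqslant(p+1)s\|y\|^2$.

For the last two terms, let $\psi$ be any array of degree at most $p+1$. We split $\xi_\alpha\psi_\alpha$ into its $\Delta_\alpha$ and $\E_\alpha$ parts, and use \eq{F2} and \eq{F3}:
$$
\Big\|\sum_\alpha\xi_\alpha\psi_\alpha\Big\|\leqslant\sqrt{p+2}\,\|\psi\|+\sqrt\nu\sum_\alpha\|\Delta_\alpha\psi_\alpha\| .
$$
For $\psi_{ia}=\sum_{b\neq a}\varphi^b_i$, the right side is at most $CL^2m^{-1/2}\|y\|$. This follows from \eq{phi}, Cauchy--Schwarz and $\sum_i(K^2)_{ii}\leqslant m$.

For $\psi_{ia}=(K^\circ u^a(y))_i$, Lemma~\ref{lem:noise} gives $\|\psi\|^2\leqslant\nu(\df_2+p)\|y\|^2\leqslant(s+p\nu)\|y\|^2$. Since $K^\circ_{ii}=0$, we have $\Delta_{ia}\psi_{ia}=(K^\circ u^a(\Delta_{ia}y))_i$. Its squared norm is again bounded by the right side of \eq{phi}, so the second sum is at most $CLm^{-1/2}\|y\|$. Adding these bounds and dividing by $\sqrt s$ proves \eq{back} for $m\geqslant C$.

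Consider now a deterministic start, for which $y_t$ has degree at most $2t+1$. We sum \eq{back} over $y=y_t$ for $t<L$, and use $\|y_t\|=\|\eta_t\|/\sqrt s$ together with \eq{decay}. This gives
\begin{equation}
\label{eq:G}
G:=\eta_0-S^\top KU-\lambda\eta\qquad\mbox{ satisfies }\qquad\|G\|\leqslant C_cs^{-1/2}\|\eta_0\| .
\end{equation}

\paragraph{Second step: quadratic forms.}
Take the start of Appendix~\ref{app:upper}, and let $z=(I-K)(\theta-U)$. Then $\theta-r=z+S\eta$ and $\Sigma z=K(\theta-U)$. By \eq{G}, $S^\top\Sigma z=\lambda\eta+G$. Let $\eta^\star$ be the minimizer in \eq{M} and $z^\star=\theta-S\eta^\star$. Then $S^\top\Sigma z^\star=\lambda\eta^\star$ and $\Sigma z^\star=M_\lambda\theta$. Therefore
$$
\theta^\top\Sigma z=z^{\star\top}\Sigma z+\eta^{\star\top}(\lambda\eta+G),\qquad(\theta-r)^\top M_\lambda\theta=z^\top\Sigma z^\star+\lambda\eta^\top\eta^\star .
$$
We subtract these identities, and use $\lambda|\eta^\star|^2\leqslant\theta^\top M_\lambda\theta$ and $M_\lambda\preccurlyeq M$:
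$$
|\theta^\top M_\lambda\theta-\theta^\top K\theta|\leqslant|\theta^\top KU|+|\theta|_M\big(|r|_M+\lambda^{-1/2}|G|\big).
$$
By \eq{U}, $\|\theta^\top KU\|\leqslant C(L/m)^{1/2}|K\theta|^2$. By \eq{tri}, \eq{Q} and \eq{rem}, we have $\E[|\theta|_M^2\one_{\Omega_1}]\leqslant C_c\theta^\top K\theta$ for $m\geqslant C$. The first bound of Prop.~\ref{prop:equiv} now follows from Cauchy--Schwarz, \eq{rem} and \eq{G}.

\paragraph{Third step: degrees of freedom.}
Let $P=\lambda(S^\top\Sigma S+\lambda I)^{-1}$, so that $0\preccurlyeq P\preccurlyeq I$ and $\tr P=m-\widehat\df(\lambda)$. For a unit vector $e\in\rb^m$, use start (ii) with $\eta_0=\lambda e$. Then $\Sigma S\eta=KU-\Sigma r$, and \eq{G} gives $(S^\top\Sigma S+\lambda I)\eta=\lambda e-G-S^\top\Sigma r$. Thus
$$
Pe-\eta=\lambda^{-1}PG+(S^\top\Sigma S+\lambda I)^{-1}S^\top\Sigma r .
$$
The last vector is the minimizer in \eq{M} for $\theta=r$, so its norm is at most $\lambda^{-1/2}|r|_M$. Moreover,
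$$
e^\top\eta-\lambda=\sqrt s\sum_{1\leqslant t<L}\sum_\alpha(e^\top\xi_\alpha)g_{t,\alpha}
$$
has norm at most $C(L/m)^{1/2}$, by \eq{F2} and $\Gamma_a\preccurlyeq\nu I$. With \eq{rem} and \eq{G}, we get $\E[|e^\top Pe-\lambda|\one_{\Omega_1}]\leqslant C_cs^{-1/2}$ for $m\geqslant C$. We sum over an orthonormal basis and use $m\lambda=m-\df_1$ to obtain the second bound. \qed

\section{Minimum norm interpolation with Gaussian covariates}
\label{app:gauss}

The formula below is the usual one for minimum norm interpolation~\cite{hastie,cheng,bach}. We need it without further conditions on the spectrum, so we include a proof. It uses Gaussian comparison in the manner of~\cite{koehler}.

\begin{lemma}
\label{lem:gauss}
Let $T\succcurlyeq0$, $f\neq0$, and let $Z$ have $n$ rows and i.i.d.~standard Gaussian entries. Let $\hat v$ minimize $q(v)=v^\top T^\dagger v$ over $v\in{\rm range}(T)$ subject to $Zv=Zf$. Suppose that $\lambda>0$ satisfies $\tr[T(T+\lambda I)^{-1}]=n$, and that $\gamma=1-\frac1n\tr[T^2(T+\lambda I)^{-2}]\geqslant c$. Then, as $n\to\infty$, in probability and uniformly in $T$ and $f$,
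$$
|\hat v-f|^2=(1+o(1))\,\lambda^2|(T+\lambda I)^{-1}f|^2/\gamma .
$$
\end{lemma}

\begin{proof}
Let $g\in\rb^n$ and $\sqrt n\,h$ be independent standard Gaussian vectors, with $h$ of the same dimension as $f$. Let $\mathcal{C}=\{e:\ h^\top e\geqslant|g||e|/\sqrt n\}$. We apply the Gaussian min-max theorem~\cite{gordon,thrampoulidis} to $\min_{e\in\mathcal{K}}\max_{|u|\leqslant1}u^\top Ze$. For a compact set $\mathcal{K}$, it gives
$$\P(\mathcal{K}\cap\ker Z\neq\emptyset)\leqslant2\P(\mathcal{K}\cap\mathcal{C}\neq\emptyset).$$
If $\mathcal{K}$ is also convex, it gives $\P(\mathcal{K}\cap\ker Z=\emptyset)\leqslant2\P(\mathcal{K}\cap\mathcal{C}=\emptyset)$.

By scaling $T$ and $f$, we may assume that $\lambda=1$ and $|(I+T)^{-1}f|^2=\gamma$. For $a\in[1/2,3/2]$, define
$$
\phi(a)=af^\top(I+aT)^{-1}f,\qquad\chi(a)=\tfrac1n\tr[T(I+aT)^{-1}].
$$We have $\phi'(1)=\gamma$, $\chi(1)=1$ and $\chi'(1)=\gamma-1$. The functions $\phi''$, $\chi'$, $\chi''$ and $1/\chi$ are bounded by absolute constants. All the linear and quadratic forms in $h$ that appear below have variance $O(1/n)$. Fix $t\in(0,1/2)$ and let
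$$
\mathcal{K}=\{v-f:\ v\in{\rm range}(T),\ q(v)\leqslant\phi(1)+2t^2\}.
$$

Take $\beta=\sqrt{1+t^2}$, $v=T(I+T)^{-1}(f+\beta h)$ and $e=v-f$. Up to $o(1)$, we have $h^\top e=\beta$, $|e|^2=\beta^2-\gamma t^2$ and $q(v)=\phi(1)+\gamma t^2$. So $\mathcal{K}$ meets $\mathcal{C}$ with probability tending to one. It therefore meets $\ker Z$, and $\hat v-f\in\mathcal{K}$, with probability tending to one.

For the converse, minimizing in each eigendirection shows that for all $\beta$ and all $e=v-f$ with $v\in{\rm range}(T)$,
$$
q(v)+a|e|^2-2\beta h^\top e\geqslant\phi(a)+2\beta h^\top(I+aT)^{-1}f-\beta^2h^\top T(I+aT)^{-1}h .
$$
For $e\in\mathcal{C}$, we take $a=1\pm t$ and $\beta=|e|/\chi(a)$. Uniformly in $e$, we get
\begin{align*}
q(v)&\geqslant\phi(a)+|e|^2\big(1/\chi(a)-a\big)-o(1)(1+|e|^2)\\
&\geqslant\phi(1)\pm\gamma t(1-|e|^2)-\big(O(t^2)+o(1)\big)(1+|e|^2).
\end{align*}
If $t$ is small enough given $c$, then with probability tending to one, all points of $\mathcal{K}\cap\mathcal{C}$ satisfy $\big||e|^2-1\big|<C_ct$. The compact subset of $\mathcal{K}$ where this inequality fails thus misses $\ker Z$ with probability tending to one. Since $t$ is arbitrary, $|\hat v-f|^2\to1$.
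\end{proof}

If $f=0$, then $\hat v=0$ and both sides of \eq{cond} vanish.

\end{document}
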